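# On the Cost of Merging Several Reverse Convex Constraints into One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy showed that $s$ reverse convex constraints can be merged into one by means of a single additional variable. His device can multiply the Lipschitz constant of the constraint by a factor of order $s$. We determine how far this loss can be reduced with $m$ additional variables, each scaled to $[0,1]$, when the slack and the violation of the system are to be preserved. For 1-Lipschitz convex constraint functions on $[0,1]^n$, with $n$ fixed and $1\le m\le 2n+1$, the least worst-case loss is of order
$$s^{(2n+1-m)/(2n-1+m)},$$
up to logarithmic factors. Thus Tuy's device has the optimal order for $m=1$, and each further variable in this range gains a power of $s$. If an error $\epsilon$ is allowed, the same law holds with $\min\{s,1/\epsilon\}$ in place of $s$.

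**Key Words.** Reverse convex constraints, differences of convex functions, additional variables, stability, lower bounds.

## 1. Introduction

Consider a system of reverse convex constraints
$$g_j(x)\ge 0,\qquad j=1,\dots,s,\qquad x\in X=[0,1]^n, \tag{1}$$
where each $g_j:R^n\to R$ is convex and 1-Lipschitz. The function $\varphi=\min_j g_j$ measures the slack of a feasible point and the violation of an infeasible one.

The method of Tuy (Ref. 1) treats convex programs with one reverse convex constraint. In the last section of that paper it is extended to (1) as follows. The functions $p=\sum_j g_j$ and $q=p-\varphi$ are convex, and (1) holds if and only if, for some $t$,
$$q(x)\le t,\qquad p(x)-t\ge 0. \tag{2}$$
Only the second inequality is reverse convex. This is a standard step in bringing a problem to canonical form (Ref. 2).

The reduction preserves more than the feasible set, since the largest value of $p(x)-t$ subject to $q(x)\le t$ is exactly $\varphi(x)$. This matters because the stability condition and the stopping rule of Ref. 1 depend on the values of the constraint function. The price is that the new function may have a Lipschitz constant of order $s$. If it is rescaled to be 1-Lipschitz, every tolerance must be divided by the same factor.

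We ask how small this factor can be made when $m$ additional variables and arbitrary convex constraints are allowed. For fixed $n$ and $1\le m\le 2n+1$, the worst-case answer is $s^\gamma$, up to logarithmic factors, where
$$\gamma=\frac{2n+1-m}{2n-1+m}. \tag{3}$$
In the plane, for example, one to five additional variables give the exponents $1,\ 3/5,\ 1/3,\ 1/7,\ 0$.

The closure of differences of convex functions under finite minima goes back at least to Hartman (Ref. 3). By an observation of Asplund (Ref. 4), developed by Thach (Ref. 5), every closed set can be described by convex constraints and one reverse convex constraint, with one additional variable. That description uses the squared distance to the set, so it does not preserve violations.

The choice among decompositions of a given function has been studied by Bomze and Locatelli (Ref. 6) and recently by Pirani (Ref. 7). The Lipschitz constants of the two components serve as a measure of complexity in Ref. 8. These decompositions stay in the original variables, which corresponds to $m=1$. Bolte, Le, Pauwels, and Vaiter (Ref. 9) represent very general functions by means of hidden variables, in bilevel programs of a different form. For $m=1$, the linear lower bound is elementary. For fixed $m\ge2$, we know of no earlier lower bound and no upper bound of smaller order than that given by (2).

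Our lower bound counts subgradients at the centers of a grid. For the upper bound, we divide $X$ into cells whose shapes are adapted to $p$, subdivide these according to the subgradients of $p$, and let the additional variables encode the address of a piece within its cell. Distant cells can share addresses, and this sharing produces the exponent (3).

Several tools are borrowed. We parametrize the graph of a subdifferential as in Minty (Ref. 10); its use for counting is in the spirit of Dudley (Ref. 11). The cells come from Caffarelli's centered sections (Ref. 12). Packing them and grouping them by volume follows the treatment of Macbeath regions by Arya, da Fonseca, and Mount (Ref. 13). The addresses are nested cubes with gaps, as in Whitney's example (Ref. 14).

Section 2 contains the definitions and Section 3 the lower bound. Sections 4 and 5 prepare the construction, which is carried out in Section 6 together with the proof of the main theorem.

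## 2. Basic Assumptions and Definitions

We assume throughout that $n\ge1$ and $1\le m\le 2n+1$, and we put $k=m-1$. Thus $\gamma=(2n-k)/(2n+k)$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The Euclidean norm is $|\cdot|$, and logarithms are to base 2.

**Definition 2.1.** A *formulation* with $m$ additional variables is a pair $(D,g)$, where $D\subset X\times[0,1]^m$ is a compact convex set and $g:R^{n+m}\to R$ is convex and Lipschitz. Its *loss* is the Lipschitz constant of $g$. Its *induced function* is
$$\psi(x)=\max\{g(x,v):(x,v)\in D\},$$
with $\max\emptyset=-\infty$. The formulation has *accuracy* $\epsilon$ for $\varphi$ if $|\psi-\varphi|\le\epsilon$ on $X$. It is *exact* if $\psi=\varphi$ on $X$.

The requirement $v\in[0,1]^m$ fixes the units of the additional variables. Bounded variables that do not occur in $g$ need not be counted, since they can be projected out of $D$.

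For an exact formulation, any objective $f$, and all real $\alpha,\beta$, we have
$$\inf\{f(x):x\in X,\ \varphi(x)\ge\beta\}=\inf\{f(x):(x,v)\in D,\ g(x,v)\ge\beta\},$$
$$\sup\{\varphi(x):x\in X,\ f(x)\le\alpha\}=\sup\{g(x,v):(x,v)\in D,\ f(x)\le\alpha\}.$$
These are the dual problems $\mathrm P_\beta$ and $\mathrm Q_\alpha$ of Ref. 1, Section 4. An exact formulation therefore preserves their values and their stability.

**Definition 2.2.** Let $\Lambda_{n,m}(s,\epsilon)$ be the supremum, over all systems (1), of the infimum of the losses of formulations with $m$ additional variables and accuracy $\epsilon$.

The upper bounds use only the following property, where $\sigma\ge2$:

(A) $\varphi$ is 1-Lipschitz on $X$, and there is a convex $\sigma$-Lipschitz function $p:R^n\to R$ such that $p-\varphi$ is convex on $X$.

For $s\ge2$, a system (1) has this property with $\sigma=s$, because $\sum_jg_j-\varphi=\max_r\sum_{j\ne r}g_j$. In these terms, Tuy's device reads as follows.

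**Lemma 2.1.** Under (A), there is an exact formulation with one additional variable and loss at most $C\sigma$.

**Proof.** Put $q=p-\varphi$, $t_0=\min_Xq$, and $T=(\sigma+1)\sqrt n$, so that $t_0\le q\le t_0+T$ on $X$. Take
$$D=\{(x,v)\in X\times[0,1]:q(x)\le t_0+Tv\},\qquad g(x,v)=p(x)-t_0-Tv.\qquad\square$$

## 3. Lower Bound: A System of Slabs

Let $N$ be a positive multiple of 4, and consider the $n(N+1)$ constraints
$$|x_i-j/N|-1/(4N)\ge0,\qquad i=1,\dots,n,\quad j=0,\dots,N. \tag{4}$$
The hyperplanes $x_i=j/N$ divide $X$ into $N^n$ cubes. We have $\varphi=1/(4N)$ at the center of each cube and $\varphi=-1/(4N)$ on its boundary.

**Proposition 3.1.** Let $(D,g)$ be a formulation with $m$ additional variables and loss $\Lambda$, and let $\mu>0$. Suppose that, for each center $a$, the value $\psi(a)$ is finite and $\psi\le\psi(a)-\mu$ on the boundary of the cube of $a$. Then
$$\Lambda\ge c\,\mu N^{1+\gamma}.$$

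**Proof.** Dividing $g$ by $2\mu N$, we may assume that $\mu=1/(2N)$. We must then show that $\Lambda\ge cN^\gamma$.

For each center $a$, choose $z_a=(a,v_a)\in D$ with $g(z_a)=\psi(a)$. Choose also a subgradient $\pi_a=(\xi_a,\eta_a)\in R^n\times R^m$ of $g$ at $z_a$, so that $|\pi_a|\le\Lambda$.

Let $b$ be another center, and put $t=1/(2N|a-b|_\infty)\le1/2$. The point $z_a+t(z_b-z_a)$ belongs to $D$ and lies over the boundary of the cube of $a$. The subgradient inequality gives $t\langle\pi_a,z_b-z_a\rangle\le-\mu$, that is,
$$\langle\pi_a,z_b-z_a\rangle\le-|a-b|_\infty. \tag{5}$$

Call a center *inner* if it lies in $(1/4,3/4)^n$. There are $(N/2)^n$ inner centers. Given one of them, $a$, move it by $1/4$ along a coordinate axis to obtain a center $b$ with $\langle\xi_a,b-a\rangle=|\xi_a|_\infty/4$. Then (5) yields
$$1+|\xi_a|_\infty\le4m|\eta_a|_\infty.$$
In particular, $\eta_a\ne0$ and $\Lambda\ge1/(4m)$.

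Multiply $\pi_a$ by $\Lambda/|\eta_a|_\infty$, keeping the same notation. The factor is at least 1, so (5) remains true. We now have
$$|\eta_a|_\infty=\Lambda,\qquad|\xi_a|_\infty\le4m\Lambda.$$
Hence there are an index $r$ and a set $I$ of at least $(N/2)^n/(2m)$ inner centers on which the $r$th coordinate of $\eta_a$ is constant. For $a\in I$, let $y_a\in[-1,2]^k$ be the vector $v_a+\eta_a/\Lambda$ with its $r$th coordinate deleted.

Let $a,b\in I$ be distinct, with $|\xi_a-\xi_b|_1\le1$. Adding (5) for $(a,b)$ and for $(b,a)$, we get
$$\langle\xi_a-\xi_b,a-b\rangle+\langle\eta_a-\eta_b,v_a-v_b\rangle\ge2|a-b|_\infty.$$
The first term is at most $|a-b|_\infty$, so the second is at least $1/N$. The $r$th coordinate contributes nothing to the second term. Since $|u+w|^2\ge4\langle u,w\rangle$, it follows that
$$|y_a-y_b|^2\ge4/(N\Lambda). \tag{6}$$
When $k=0$, this means that no such pair exists.

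Divide the range of $\xi_a$ into at most $C\Lambda^n$ cubes of side at most $1/n$. Divide the range of $y_a$ into at most $C(N\Lambda)^{k/2}$ cubes of diameter less than $2/\sqrt{N\Lambda}$. By (6), no two members of $I$ share both cubes. Therefore
$$N^n\le C\Lambda^n(N\Lambda)^{k/2},$$
which gives $\Lambda\ge cN^{(2n-k)/(2n+k)}$. $\square$

The obstruction persists for formulations that preserve only the feasible set.

**Corollary 3.1.** Let $(D,g)$ be a formulation with $m$ additional variables and $g$ 1-Lipschitz. Suppose that $\{x\in X:\psi(x)\ge0\}$ is the feasible set of (4) in $X$. Then there are $a,x\in X$ with
$$\varphi(a)=\frac1{4N},\qquad\varphi(x)=-\frac1{4N},\qquad -\frac{C}{N^{1+\gamma}}\le\psi(x)<0\le\psi(a)\le\frac{C}{N^{1+\gamma}}.$$

**Proof.** The hypothesis of Proposition 3.1 must fail for $\mu=CN^{-1-\gamma}$ if $C$ is large enough. Thus $\psi(a)-\psi(x)<\mu$ for some center $a$ and some $x$ on the boundary of its cube. The point $a$ is feasible and $x$ is not. $\square$

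## 4. A Partition Adapted to a Convex Function

Assume (A), fix $\lambda\ge1$, and put
$$F(x)=\lambda^2\big(p(x)/\sigma+|x|^2\big),\qquad\kappa=n^{3/2}.$$
The curvature of $p$ may be concentrated near thin sets. We therefore measure distances near each point in a norm adapted to $F$.

**Lemma 4.1.** For each $x\in R^n$, there are an affine function $\ell_x$ and a norm $\|\cdot\|_x$, whose unit ball $E_x$ is an ellipsoid, such that $H_x=F-\ell_x$ has the following properties:

(a) $H_x(x)=-1$, and $H_x\le0$ on $x+E_x$.

(b) For all $u$, $H_x(u)\ge-1-\|u-x\|_x$ and
$$H_x(u)\ge\|u-x\|_x/\kappa-\kappa-2. \tag{7}$$

(c) If $x\in X$, then $\lambda|e|\le\|e\|_x\le C\lambda^2|e|$ for all $e$, and $|\nabla\ell_x|\le C\lambda^2$.

**Proof.** Consider
$$J(\xi)=\int\max\{0,\ F(x)+1+\langle\xi,u-x\rangle-F(u)\}\,du.$$
This function is convex, and it is finite because $F$ grows quadratically. It tends to infinity with $|\xi|$, because $F\le F(x)+1$ near $x$. Let $\xi$ minimize $J$, and put
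$$\ell_x(u)=F(x)+1+\langle\xi,u-x\rangle,\qquad S=\{u:F(u)\le\ell_x(u)\}.$$
The set $S$ is a convex body, and its boundary $\{F=\ell_x\}$ has measure zero. Hence $0=\nabla J(\xi)=\int_S(u-x)\,du$, so $x$ is the centroid of $S$.

We use two classical facts (see Ref. 15). A convex body $K$ with centroid $0$ satisfies $-K\subset nK$. A convex body $K_0=-K_0$ satisfies $E\subset K_0\subset\sqrt nE$ for some ellipsoid $E$ centered at $0$. Applied to $K=S-x$ and $K_0=K\cap(-K)$, they give an ellipsoid $E_x$ with
$$E_x\subset S-x\subset\kappa E_x.$$
This proves (a).

By (a), every subgradient of $H_x$ at $x$ has dual norm at most 1. This gives the first inequality in (b), which implies (7) when $\|u-x\|_x\le\kappa$. On the sphere $\|u-x\|_x=\kappa$ we have $H_x\ge0$. Beyond this sphere, convexity gives $H_x(u)\ge\|u-x\|_x/\kappa-1$. Thus (7) holds everywhere.

For $e\in E_x$, (a) gives
$$2\lambda^2|e|^2\le F(x+e)+F(x-e)-2F(x)\le2.$$
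Hence $\lambda|e|\le\|e\|_x$ for all $e$.

Now let $x\in X$, and let $L=C\lambda^2\ge1$ be a Lipschitz constant of $F$ on the unit neighborhood of $X$. If $|e|\le1/L$, then one of the points $x\pm e$ lies in $S$, so $\|e\|_x\le\kappa$. Thus $\|e\|_x\le\kappa L|e|$ for all $e$. It follows that the subgradients of $H_x$ at $x$ have Euclidean length at most $\kappa L$. Therefore $|\nabla\ell_x|\le(1+\kappa)L$. $\square$

**Lemma 4.2.** Put $M=\kappa(2\kappa+6)$. If $H_x(u)\le\kappa+3$, then
$$\|u-x\|_x\le M,\qquad\|\cdot\|_x\le M\|\cdot\|_u.$$
If $\|u-x\|_x\le1/2$, these inequalities hold, and in addition $\|\cdot\|_u\le M\|\cdot\|_x$.

**Proof.** The bound on $\|u-x\|_x$ follows from (7). The second difference
$$\Delta=F(u+e)+F(u-e)-2F(u)$$
is unchanged when $F$ is replaced by $H_x$ or $H_u$. By (7) and the triangle inequality,
$$\Delta\ge2\|e\|_x/\kappa-2\kappa-4-2H_x(u). \tag{8}$$
If $\|e\|_u\le1$, then $\Delta\le2$ by Lemma 4.1(a), and (8) gives $\|e\|_x\le M$.

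Suppose that $\|u-x\|_x\le1/2$. Then $-3/2\le H_x(u)\le0$, so the first part applies. If $\|e\|_x\le1/2$, then $H_x(u\pm e)\le0$, so $\Delta\le3$. Inequality (8) with $u$ in place of $x$ now gives $\|e\|_u\le\kappa(\kappa+5/2)\le M/2$. $\square$

For points $x_i$, we abbreviate $\ell_{x_i},H_{x_i},E_{x_i},\|\cdot\|_{x_i}$ to $\ell_i,H_i,E_i,\|\cdot\|_i$.

**Proposition 4.1.** There are finitely many points $x_i\in X$, a partition of $X$ into cells $X_i\subset x_i+\frac12E_i$, and a coloring of the cells with at most $C\log(2\lambda)$ colors, with the following property. For $i\ne j$ and $b\in X_j$,
$$\ell_j(b)-\ell_i(b)\ge\frac{1+\|b-x_i\|_i}{2\kappa}-\begin{cases}0,&\text{if the colors of }X_i,X_j\text{ agree},\\ \kappa+3,&\text{otherwise.}\end{cases} \tag{9}$$

**Proof.** Let $\rho=1/(2+2M^2)$. Choose a maximal family of points $x_i\in X$ for which the sets $x_i+\rho E_i$ are disjoint. It is finite by Lemma 4.1(c).

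For any $x\in X$, the set $x+\rho E_x$ meets some $x_i+\rho E_i$, say at $u$. By Lemma 4.2,
$$\|x-x_i\|_i\le\rho+M\|x-u\|_u\le\rho+M^2\rho=1/2.$$
Assign $x$ to one such index $i$. This defines the cells.

By Lemma 4.1(c), the volumes of the $E_i$ lie between $c\lambda^{-2n}$ and $C\lambda^{-n}$. Split the indices into at most $C\log(2\lambda)$ classes, within each of which these volumes differ by a factor of at most 2. For distinct $i,j$ in one class, draw an arc from $i$ to $j$ if $H_i(u)\le\kappa+3$ for some $u\in X_j$.

Given such an arc, every $w\in x_j+\rho E_j$ satisfies $\|w-u\|_j\le1$. Lemma 4.2 gives $\|w-u\|_i\le M^2$ and $\|u-x_i\|_i\le M$. Hence
$$x_j+\rho E_j\subset x_i+(M+M^2)E_i.$$
The sets on the left are disjoint, so comparison of volumes shows that at most $d=2((M+M^2)/\rho)^n$ arcs leave $i$. Every subgraph therefore has a vertex with at most $2d$ neighbors. By induction, each class can be colored with at most $2d+1$ colors so that no arc joins equal colors. Use separate colors for separate classes.

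For $b\in X_j$, we have $\ell_j(b)-\ell_i(b)=H_i(b)-H_j(b)\ge H_i(b)$. The second case of (9) now follows from (7). If the colors agree, then also $H_i(b)>\kappa+3$. Averaging this inequality with (7) gives the first case. $\square$

## 5. Reduction to a Family of Affine Functions

We continue to assume (A). For each $a\in X$, fix $p'(a)\in\partial p(a)$ and put
$$B(a,b)=p(b)-p(a)-\langle p'(a),b-a\rangle\ge0.$$
Device (2) retains all the convexity of $p$, as measured by $B$. The next lemma shows that a truncation of $B$ is enough.

**Lemma 5.1.** Let $\Lambda\ge1$. Suppose that to each $a\in X$ there correspond a point $z_a=(a,v_a)$, with $v_a\in[0,1]^k$, and a $\Lambda$-Lipschitz affine function $L_a$ on $R^{n+k}$, such that
$$L_b(z_b)-L_a(z_b)\ge\min\{2|a-b|,\ B(a,b)\}\qquad\text{for all }a,b\in X. \tag{10}$$
Then $\varphi$ has an exact formulation with $k+1$ additional variables and loss at most $C\Lambda$.

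**Proof.** Let $\Phi=\sup_aL_a$. By (10), $\Phi(z_b)=L_b(z_b)$. Hence $\Phi$ is finite, convex, and $\Lambda$-Lipschitz. Put $g(z,t)=\Phi(z)-t$, and let $D$ be the closed convex hull of the points
$$\big(z_b,\ \Phi(z_b)-\varphi(b)\big),\qquad b\in X.$$
At the point indexed by $b$, the function $g$ equals $\varphi(b)$. We must show that $g\le\varphi(x)$ at every point of $D$ lying over $x$. By continuity, it suffices to consider finite convex combinations of the generating points. We write these as expectations over a random $b$ taking finitely many values.

Fix $a\in X$. Put $b'=b$ if $B(a,b)\le2|a-b|$, and $b'=a$ otherwise. Using (A) and then (10), we obtain
$$\begin{aligned}
\mathbb E\varphi(b)-\varphi(\mathbb Eb)
&\le\mathbb E\varphi(b')-\varphi(\mathbb Eb')+2\mathbb E|b-b'|\\
&\le\mathbb Ep(b')-p(\mathbb Eb')+2\mathbb E|b-b'|\\
&\le\mathbb E\big[B(a,b')+2|b-b'|\big]\\
&=\mathbb E\min\{2|a-b|,B(a,b)\}\\
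&\le\mathbb E\Phi(z_b)-L_a(\mathbb Ez_b).
\end{aligned}$$
Since $a$ is arbitrary,
$$\Phi(\mathbb Ez_b)-\mathbb E[\Phi(z_b)-\varphi(b)]\le\varphi(\mathbb Eb),$$
which is the required inequality.

On $D$, the variable $t$ ranges over an interval of length at most $C\Lambda$. After this interval is rescaled to lie in $[0,1]$, the function $g$ is $C\Lambda$-Lipschitz. $\square$

The points $v_a$ will be built from the following addresses.

**Lemma 5.2.** Let $1\le k\le2n$ and $N=2^{kJ}$, where $J\ge0$ is an integer. There is a map $Y:\{0,\dots,N-1\}^n\to[0,U]^k$ such that
$$|Y(\nu)-Y(\nu')|^2\ge|\nu-\nu'|_\infty\qquad\text{for all }\nu,\nu'.$$
Here $U\le CN^{n/k}$ if $k<2n$, and $U\le CN^{1/2}\log(2N)$ if $k=2n$.

**Proof.** Fix a bijection $\theta$ from $\{0,\dots,2^k-1\}^n$ onto $\{0,\dots,2^n-1\}^k$. Define
$$u_0=0,\qquad w_j=u_j+2^{k(j+1)/2},\qquad u_{j+1}=u_j+(2^n-1)w_j.$$
Expand $\nu=\sum_{j<J}2^{kj}\nu_j$ in base $2^k$, coordinate by coordinate, and put
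$$Y(\nu)=\sum_{j<J}w_j\theta(\nu_j)\in[0,u_J]^k.$$
Let $j$ be the largest index with $\nu_j\ne\nu'_j$. Then $|\nu-\nu'|_\infty<2^{k(j+1)}$, while some coordinate of $Y(\nu)-Y(\nu')$ has absolute value at least $w_j-u_j=2^{k(j+1)/2}$. This proves the inequality.

Finally, $u_{j+1}\le2^n(u_j+2^{k(j+1)/2})$, so
$$u_J\le2^nN^{n/k}\sum_{j=1}^J2^{-j(n-k/2)}.$$
The sum is bounded if $k<2n$ and equals $J$ if $k=2n$. $\square$

## 6. Improved Merging

**Proposition 6.1.** Under (A), the function $\varphi$ has an exact formulation with $m$ additional variables and loss at most
$$C\sigma^\gamma(\log\sigma)^{2/(2n-1+m)}\quad\text{if }2\le m\le2n,\qquad C(\log\sigma)^2\quad\text{if }m=2n+1.$$

**Proof.** Let $\lambda\in[1,\sigma]$, to be chosen at the end. Let $N$ be the least number of the form $2^{kJ}$, $J\ge0$, with $N\ge\sigma/\lambda$. Take the cells and colors of Proposition 4.1, and put
$$\delta=8\sqrt n,\qquad A=4\kappa\delta^2.$$
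We construct the data required by Lemma 5.1.

*Step 1: Subdivision of the cells.* For $a\in X$, put
$$F'(a)=\lambda^2(p'(a)/\sigma+2a),\qquad\tau_a(x)=F(a)+\langle F'(a),x-a\rangle.$$
If $a\in X_i$, then $\eta_a=F'(a)-\nabla\ell_i$ is a subgradient of $H_i$ at $a$. We have $H_i(a)\ge-3/2$, and $H_i\le0$ on $a+\frac12E_i$. Hence the dual norm $\|\eta_a\|_i^*$ is at most 3.

Write $\|e\|_i=|T_ie|$, with $T_i$ symmetric and positive definite, and set
$$\zeta_a=T_i(a-x_i)+T_i^{-1}\eta_a\in[-4,4)^n.$$
By monotonicity of the subdifferential, for $a,b\in X_i$,
$$|\zeta_a-\zeta_b|^2\ge\|a-b\|_i^2+\big(\|\eta_a-\eta_b\|_i^*\big)^2. \tag{11}$$

Divide $[-4,4)^n$ into $N^n$ equal half-open cubes, each of diameter $\delta/N$. Let $\nu(a)\in\{0,\dots,N-1\}^n$ be the position of the cube containing $\zeta_a$. A *piece* consists of all points of one cell having the same value of $\nu$. Choose a representative in each nonempty piece, and denote by $a^\circ$ the representative of the piece containing $a$.

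Define the affine function
$$\omega_a=N(\tau_a-\tau_{a^\circ}).$$
For $a\in X_i$, inequality (11) gives $\|\nabla\omega_a\|_i^*\le\delta$ and
$$0\le\omega_a(a)\le N\langle\eta_a-\eta_{a^\circ},a-a^\circ\rangle\le\delta^2/N.$$
Consequently, for $a\in X_i$ and every $b\in X$,
$$\omega_b(b)-\omega_a(b)\ge-\delta^2/N-\delta\|a-b\|_i. \tag{12}$$

*Step 2: The additional variables.* Take $Y$ and $U$ from Lemma 5.2. For $a\in X_i$, put
$$y_a=o_i+2\delta N^{-1/2}Y(\nu(a)),$$
where the offset $o_i\in R^k$ depends only on the color of $X_i$. Place the offsets on a grid so that the cubes $o_i+[0,2\delta N^{-1/2}U]^k$ of different colors are at distance at least $\sqrt{A(\kappa+3)}$. There are at most $C\log(2\lambda)$ colors, so this can be done within $[0,W]^k$, where
$$W=C(\log 2\lambda)^{1/k}\,(1+N^{-1/2}U). \tag{13}$$

For $a\in X_i$, define $z_a=(a,y_a/W)$ and
$$L_a(x,v)=\lambda^{-1}\big[A\ell_i(x)+\omega_a(x)+2W\langle y_a,v\rangle-|y_a|^2\big].$$
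By Lemma 4.1(c), the gradients of $\ell_i$ and $\omega_a$ have Euclidean length at most $C\lambda^2$. Hence every $L_a$ has Lipschitz constant at most
$$C(\lambda+W^2/\lambda). \tag{14}$$

*Step 3: Verification of (10).* For $a\in X_i$ and $b\in X_j$,
$$\lambda[L_b(z_b)-L_a(z_b)]=A[\ell_j(b)-\ell_i(b)]+\omega_b(b)-\omega_a(b)+|y_a-y_b|^2. \tag{15}$$
If $a$ and $b$ lie in the same piece, the right side equals
$$N[F(b)-\tau_a(b)]\ge(N\lambda^2/\sigma)B(a,b)\ge\lambda B(a,b),$$
so (10) holds.

For points in different pieces, we show that (15) is at least $2\lambda|a-b|$. In view of (12) and the inequality $\lambda|a-b|\le\|a-b\|_i$, it suffices to prove that
$$A[\ell_j(b)-\ell_i(b)]+|y_a-y_b|^2\ge\delta^2/N+(\delta+2)\|a-b\|_i. \tag{16}$$
There are two cases.

(a) Let $i=j$, and put $h=|\nu(a)-\nu(b)|_\infty\ge1$. By (11),
$$\|a-b\|_i\le\delta(h+1)/N\le2\delta h/N.$$
Since $\delta\ge8$, the right side of (16) is at most $4\delta^2h/N$. By Lemma 5.2, this is at most $|y_a-y_b|^2$.

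(b) Let $i\ne j$. Since $\|a-b\|_i\le\|b-x_i\|_i+1/2$, the right side of (16) is at most
$$2\delta^2(1+\|b-x_i\|_i)=A\,\frac{1+\|b-x_i\|_i}{2\kappa}.$$
If the colors agree, (16) follows from the first case of (9). If they differ, it follows from the second case, because $|y_a-y_b|^2\ge A(\kappa+3)$.

Thus Lemma 5.1 gives an exact formulation whose loss is bounded as in (14).

*Step 4: Choice of $\lambda$.* If $k<2n$, define $\lambda$ by
$$\lambda^{2n+k}=\sigma^{2n-k}(\log\sigma)^2.$$
Then $1\le\lambda\le\sigma$. Since $N\le2^k\sigma/\lambda$, formula (13) and Lemma 5.2 give
$$W\le C(\log\sigma)^{1/k}(\sigma/\lambda)^{(2n-k)/(2k)}=C\lambda.$$
The loss is therefore at most $C\lambda$, which is the first bound.

If $k=2n$, take $\lambda=1$. Then $W\le C\log\sigma$, and (14) gives the second bound. $\square$

Combining the construction with Section 3 gives the main result.

**Theorem 6.1.** Let $n\ge1$, $1\le m\le2n+1$, $s\ge2$, and $0\le\epsilon\le1/4$. Put $\sigma=\min\{s,1/\epsilon\}$, with $1/0=\infty$, and let $\gamma$ be given by (3). There are constants $c,C>0$, depending only on $n$, such that
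$$c\,\sigma^\gamma\le\Lambda_{n,m}(s,\epsilon)\le C\,\sigma^\gamma(\log\sigma)^{r}.$$
Here $r=0$ for $m=1$, $r=2/(2n-1+m)$ for $2\le m\le2n$, and $r=2$ for $m=2n+1$.

**Proof.** If $\sigma=s$, the upper bound follows from Lemma 2.1 and Proposition 6.1.

Otherwise $\sigma=1/\epsilon$. Convolve $\varphi$ with a fixed smooth probability kernel, scaled to have support in the ball of radius $\epsilon$. The result $\tilde\varphi$ is 1-Lipschitz, lies within $\epsilon$ of $\varphi$, and has Hessian of norm at most $C\sigma$. For a sufficiently large $C'=C'(n)$, the function $p(x)=C'\sigma\sqrt{1+|x|^2}$ makes $p-\tilde\varphi$ convex on $X$. Thus $\tilde\varphi$ satisfies (A) with $C'\sigma$ in place of $\sigma$. An exact formulation for $\tilde\varphi$ has accuracy $\epsilon$ for $\varphi$, and the upper bound follows again.

For the lower bound, suppose first that $\sigma$ exceeds a sufficiently large constant depending on $n$. Let $N$ be the largest multiple of 4 with $n(N+1)\le s$ and $8\epsilon N\le1$. Then $N\ge c\sigma$. Take system (4), repeating constraints until there are $s$ of them. Every formulation of accuracy $\epsilon$ satisfies the hypothesis of Proposition 3.1 with
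$$\mu=1/(2N)-2\epsilon\ge1/(4N).$$
Its loss is therefore at least $cN^\gamma\ge c\sigma^\gamma$.

For the remaining, bounded, values of $\sigma$, take $g_j(x)=x_1$ for all $j$. The function $g$ must then vary by at least $1/2$ on $D$, so its Lipschitz constant is at least $1/(2\sqrt{n+m})$. $\square$

**Remark 6.1.** Proposition 6.1 applies to any 1-Lipschitz difference of convex functions satisfying (A), whether or not it comes from a system (1). For particular systems, $\sigma$ may be much smaller than $s$. For instance, if the $g_j$ have uniformly Lipschitz gradients, then (A) holds with $\sigma$ independent of $s$.

**Remark 6.2.** Ref. 1 assumes that the set $\{g<0\}$ is bounded. This can be arranged by replacing $g(z)$ with $\max\{g(z),|z|-R\}$ for large $R$. The values on $D$ are unchanged, and a loss $\Lambda$ becomes at most $\max\{\Lambda,1\}$.

**Remark 6.3.** The stopping rule of Ref. 1, Remark 7.1, compares the returned solution only with points where the constraint function reaches the chosen tolerance. Suppose that system (4) is merged into one 1-Lipschitz constraint with $m$ additional variables, preserving the feasible set. By Corollary 3.1, the comparison covers all points of original slack $1/(4N)$ only if the tolerance is at most $CN^{-1-\gamma}$.

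## 7. Conclusions

In fixed dimension, Tuy's reduction of several reverse convex constraints to one has the optimal worst-case order of loss among formulations with one additional variable. With more variables the loss decreases according to the exponent (3), and it becomes polylogarithmic at $m=2n+1$. The lower bound already holds for axis-parallel slabs, while the upper bound holds for arbitrary 1-Lipschitz convex constraint functions.

These results concern the scale of a formulation. The set $D$ of Section 6 is given as a convex hull and lies in a space of higher dimension, and we make no claim that outer approximation runs faster on it. We have also not determined whether the logarithmic factor is needed for $2\le m\le2n$. In the proof it arises only from the number of colors in Proposition 4.1.
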